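# The Cost of Bounding-Box Pruning for Euclidean Minimum Spanning Tree and Hierarchical Spatial Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the work needed to compute a Euclidean minimum spanning tree (EMST) or an HDBSCAN\* hierarchy by pruning with bounding boxes, as the standard $k$-d tree algorithms do. Wang, Yu, Gu, and Shun bound the work of their parallel algorithms by $O(n^2)$, while such algorithms are commonly expected to be near-linear on well-behaved data. We consider all algorithms that rule out edges by measuring distances between regions containing axis-parallel bounding boxes. The dimension $d\ge2$ and minPts are constants.

On $n$ uniformly random points from two suitably oriented cubes, every such algorithm needs $\Omega(n^{3(d-1)/(2d)})$ work with probability $1-o(1)$. This is superlinear from dimension four on. The exponent is optimal: a variant of the algorithm of Wang et al. takes $O(n\log n+n^{3(d-1)/(2d)})$ expected work on every fixed distribution with bounded density and support. For worst-case inputs of spread $\Delta$, we give bounds that match up to an additive $O(n\log\Delta)$ term, and a factor of $\log\Delta$ when $d=3$. They show that quadratic work is unavoidable for these algorithms even in the plane. Finally, replacing boxes by projections gives $O(n\log n)$ expected work on the same class of distributions.

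## 1 Introduction

This paper examines the limits of tree-based algorithms for two problems on $n$ points in $\mathbb R^d$. The *Euclidean minimum spanning tree* (EMST) problem asks for a shortest tree connecting the points. *HDBSCAN\** [6] builds a hierarchy of density-based clusters from a minimum spanning tree (MST) whose weights also depend on a density parameter, minPts.

The theoretical algorithms for EMST reduce it to bichromatic closest pair problems [1, 5]. They are subquadratic in every fixed dimension, and a recent preprint gives near-linear time in three dimensions [11]. Implementations instead store the points in a spatial tree and discard a pair of nodes when their bounding boxes or spheres are too far apart. This has been combined with Prim's algorithm [2] and Borůvka's algorithm [16, 17, 20]. Wang, Yu, Gu, and Shun [22] combine it with a well-separated pair decomposition and Kruskal's algorithm to obtain fast parallel algorithms for both problems.

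Little has been proved about how well this pruning works. Wang et al. prove $O(n^2)$ work. Bentley and Friedman [2] estimate $O(n\log n)$ time for most distributions, and McInnes and Healy [17] expect to approach this on many data sets. March et al. [16] give an adaptive bound for cover trees in terms of several data-dependent constants, and Elkin and Kurlin [8] point out a gap in its proof. We know of no earlier tight bounds for clustered random data, or in terms of the spread.

This paper proves such bounds for the class of *box-pruning algorithms*, which may group the points and order the search in any way. For samples from a bounded density with bounded support, $O(n\log n)$ expected work suffices when $d\le3$. When $d\ge4$, the optimal expected work on the hardest such density is
$$\Theta\big(n^{3(d-1)/(2d)}\big).$$
The exponent is $9/8$ for $d=4$ and $9/7$ for $d=7$, and it tends to $3/2$. The hard input is just two uniform cubes separated by a wide gap.

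For worst-case inputs whose *spread* (the ratio of the largest to the smallest distance) is $\Delta$, the cost is governed by
$$F_d(n,\Delta)=\begin{cases}\min\{n^2,\ n\sqrt\Delta,\ \Delta\sqrt n\}&\text{if } d=2,\\ \min\{n^2,\ n\Delta^{(d-1)/2},\ \Delta^{3(d-1)/2}\}&\text{if } d\ge3.\end{cases}$$
In particular, no box-pruning algorithm improves on the $O(n^2)$ bound of [22], even for spread $O(n^{2/(d-1)})$.

Several earlier ideas are related to ours. In collision detection, Gottschalk et al. [13] observed that parallel surfaces are hard for spheres and axis-parallel boxes, and that oriented boxes fit them to second order. Our model is in the spirit of Erickson's partitioning algorithms [9], and $F_3$ also appears in his lower bound on the size of Delaunay triangulations [10].

Our upper bounds count nearly closest pairs using the Fourier decay of the sphere, a standard tool for distance problems since Falconer [12]. Korsky [15] recently proved a sharp bound for nearly *farthest* pairs, with the same exponent $(d-1)/2$. Our Lemma 4.2 is a closest-pair counterpart, which we prove directly. Directional lower bounds are used in the recent COBRA algorithm [7], which is therefore outside our model. We claim no novelty for the projection test of Section 5 itself.

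Our contributions, for constant $d$ and minPts, are as follows:

- Lower bounds for box-pruning algorithms: $\Omega(F_d(n,\Delta))$ for spread $O(\Delta)$, and $\Omega(n^{3(d-1)/(2d)})$ on two random clusters.
- A parallel box-pruning algorithm that matches the second bound for $d\ge4$, and the first up to an additive $O(n\log\Delta)$ term and a factor of $\log\Delta$ when $d=3$.
- A proof that projections give $O(n\log n)$ expected work on bounded densities with bounded support, although pruning with any convex regions is quadratic in the worst case for $d\ge3$.

The lower bounds concern pruning algorithms, and not the problems themselves. All results are asymptotic, and we report no experiments.

Section 2 gives definitions. Sections 3 and 4 prove the lower and upper bounds, Section 5 analyzes projections, and Section 6 concludes. The Appendix shows that the standard algorithms fit our model, and extends the lower bound for random inputs to cover trees.

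## 2 Preliminaries

### 2.1 Problem Definitions

**EMST and HDBSCAN\*.** Let $P$ be a set of $n$ points in $\mathbb R^d$, and write $k$ for minPts. The *core distance* $\mathrm{cd}(p)$ is the distance from $p$ to its $k$-th nearest point of $P$, counting $p$. The *mutual reachability distance* is
$$d_m(p,q)=\max\{\mathrm{cd}(p),\mathrm{cd}(q),\|p-q\|\}.$$
We want an MST of the complete graph under $d_m$, which we call *the MST*. For $k=1$ it is the EMST. The dendrogram can be obtained from the MST in $O(n\log n)$ expected work [22].

The *merge height* $\mu(p,q)$ is the minimum, over all paths from $p$ to $q$, of the largest weight on the path. It equals the largest weight on the MST path.

**Inputs.** We treat two kinds of input, both scaled to lie in $[0,\Delta)^d$ with $\Delta$ a power of two.

- An input of *spread* $O(\Delta)$ is scaled so that all distances are at least 1.
- A *random input* consists of $n$ independent samples from a fixed distribution with bounded density and bounded support. We take $\Delta=\Theta(n^{1/d})$, so the scaled density is at most $\phi/n$ for a constant $\phi$.

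Hidden constants may depend on $d$, $\phi$, and, unless stated otherwise, $k$. We assume that $n$ is sufficiently large.

### 2.2 Parallel Primitives

We measure *work* (the number of operations) and *depth* (the longest chain of dependent operations), with unit-cost real arithmetic. Filtering an array of $m$ items or finding its minimum takes $O(m)$ work and $O(\log m)$ depth. The MST of a connected graph with $m$ edges takes $O(m)$ expected work and $O(\log m)$ depth with high probability [19]. All core distances take $O(n\log n)$ work and $O(\log n)$ depth [4].

### 2.3 Relevant Techniques

**Cells.** Halving $[0,\Delta)^d$ repeatedly in every coordinate gives a tree of half-open cubes, called *cells*, with sides $\Delta,\Delta/2,\dots,1$. A cell $\sigma$ has center $c_\sigma$ and points $P_\sigma=P\cap\sigma$. It is *occupied* if $P_\sigma\ne\emptyset$.

**BCCP and BCCP\*.** The *bichromatic closest pair* (BCCP) of two sets is a closest pair with one point from each. BCCP\* is defined in the same way under $d_m$.

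**Well-Separated Pair Decomposition.** Two cells of side $g$ are *well-separated* if their centers are at least $2\sqrt d\,g$ apart. Let $\mathcal W$ be the set of well-separated pairs of occupied cells of equal side whose parents are not well-separated. The centers of such a pair are less than $5\sqrt d\,g$ apart. Hence each cell is in $O(1)$ pairs, and the BCCP distance $\delta$ of a pair satisfies
$$\sqrt d\,g\le\delta\le6\sqrt d\,g.$$
A pair of points is *short* if their unit cells are not well-separated. Every other pair of points is covered by a pair in $\mathcal W$.

The following is the reduction of [5, 22], adapted to cells.

**Lemma 2.1.** *The short pairs, together with one BCCP\* edge for each pair in $\mathcal W$, contain an MST.*

*Proof.* We show by induction on $\|p-q\|$ that these edges join $p$ to $q$ by a path with weights at most $d_m(p,q)$. This is clear for short pairs. Otherwise, let $p\in A$ and $q\in B$, where $(A,B)\in\mathcal W$ has BCCP\* edge $(a,b)$. Then $\|p-a\|<\|p-q\|$ and $\mathrm{cd}(a)\le d_m(a,b)\le d_m(p,q)$, so $d_m(p,a)\le d_m(p,q)$. The same holds for $b$ and $q$. Apply the inductive hypothesis to both pairs. ∎

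If both cells of a pair have at least $k$ points, their core distances are at most $\sqrt d\,g\le\delta$, so a BCCP is a BCCP\*. We solve all other pairs by brute force, in $O(n)$ work per level. There are $O(n)$ short pairs (in expectation, for random inputs). The tree and $\mathcal W$ are built top-down in $O(n)$ work per level. Thus everything except the BCCP calls takes $O(n\log\Delta)$ expected work and $O(\log\Delta\log n)$ depth with high probability.

## 3 Lower Bounds for EMST and HDBSCAN\*

### 3.1 Box-Pruning Algorithms

An MST algorithm can dismiss a pair $p,q$ once it knows that $d_m(p,q)\ge\mu(p,q)$. If $\mu(p,q)=\max\{\mathrm{cd}(p),\mathrm{cd}(q)\}$, the core distances already show this, and we call the pair *trivial*. The other pairs need geometric evidence.

A *test* consists of sets $A,B\subseteq P$ and regions $V\supseteq A$ and $W\supseteq B$. It *certifies* a pair with one point $p\in A$ and one point $q\in B$ if
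$$\mathrm{dist}(V,W)\ge\mu(p,q).$$
It is a *box test* if $V$ and $W$ contain the axis-parallel bounding boxes of $A$ and $B$, respectively. Bounding boxes, $k$-d tree cells, and spheres circumscribed about either all give box tests. So does computing the distance between two points.

A *box-pruning algorithm* is an algorithm whose box tests certify every nontrivial pair. We charge one unit per test and nothing else. The sets need not come from a tree, and the algorithm may know the MST in advance.

We now identify pairs that cannot share a test. Fix $g\ge40d$, and call an ordered pair $(p,q)$ *critical* if

1. $\max\{\mathrm{cd}(p),\mathrm{cd}(q)\}<g\le\mu(p,q)$;
2. $\|p-q\|\le g+3$; and
3. every coordinate of $q-p$ is at least $g/(2\sqrt d)$.

**Lemma 3.1.** *Suppose that a test certifies critical pairs $(p,q)$ and $(p',q')$, with $p,p'\in A$ and $q,q'\in B$. If $V$ contains the bounding box of $A$, then $\|p-p'\|_\infty<8\sqrt d$. If $W$ contains the bounding box of $B$, then $\|q-q'\|_\infty<8\sqrt d$.*

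*Proof.* Let $\lambda=8\sqrt d$ and suppose that the first claim fails. After possibly exchanging the two pairs, $p'_i\ge p_i+\lambda$ for some $i$. Then the bounding box of $A$ contains $p+\lambda e_i$, where $e_i$ is the $i$-th basis vector. We have
$$\|q-p-\lambda e_i\|^2\le(g+3)^2-\frac{\lambda g}{\sqrt d}+\lambda^2=g^2-2g+9+64d<g^2.$$
Thus $\mathrm{dist}(V,W)<\mu(p,q)$, a contradiction. The second claim follows in the same way using $q-\lambda e_i$. ∎

Suppose that we mark some points, with $O(1)$ marked points in any unit ball. Then each box test certifies $O(1)$ critical pairs of marked points. Critical pairs are nontrivial, so it suffices to count them.

### 3.2 Inputs of Bounded Spread

**Warm-up.** Place $m=n/2$ equally spaced points on each of two concentric circles of radii $m$ and $2m$, and let $g=m$. Take $p=m\theta$ and $q=2m\theta'$, where the unit vector $\theta$ has angle between $30^\circ$ and $60^\circ$, and $\|\theta-\theta'\|\le m^{-1/2}$. Then
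$$\|p-q\|^2=m^2+2m^2\|\theta-\theta'\|^2\le(m+1)^2,$$
and both coordinates of $q-p$ are at least $m/2-2\sqrt m$. These pairs are critical. So this textbook clustering input needs $\Omega(n^{3/2})$ tests, however it is rotated.

**Parallel layers.** Let $u=(1,\dots,1)/\sqrt d$. We write a point as $(x,t)$, where $t$ is its component along $u$, and $x\in\mathbb R^{d-1}$ gives its coordinates in an orthonormal basis of $u^\perp$. Boxes remain parallel to the original axes.

Suppose that no input point has $t_0<t<t_0+g$. Let $p=(x,t)$ and $q=(x',t')$ have core distances below $g$, and suppose that
$$t_0-1\le t\le t_0,\qquad t_0+g\le t'\le t_0+g+1,\qquad\|x-x'\|\le\sqrt g.\tag{1}$$
Then $(p,q)$ is critical. Every path from $p$ to $q$ crosses the empty slab, so $\mu(p,q)\ge g$. Also, $\|p-q\|^2\le(g+2)^2+g\le(g+3)^2$. Finally, every original coordinate of $q-p$ is at least $g/\sqrt d-\sqrt g\ge g/(2\sqrt d)$.

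**Theorem 3.2.** *For constant $d\ge2$ and minPts, and every $\Delta\ge n^{1/d}$, there is a set of $n$ points with spread $O(\Delta)$ on which every box-pruning algorithm performs $\Omega(F_d(n,\Delta))$ tests.*

*Proof.* Take $m\ge2$ grid layers
$$\{1,\dots,L\}^{d-1}\times\{0,g,\dots,(m-1)g\},$$
where $mL^{d-1}\le n$, $L\ge k$, and $g\ge\max\{40d,k\}$. Take the remaining points from an adjacent unit grid of side $\lceil n^{1/d}\rceil$ in the halfspace $t\le-1$. The spread is $O(L+mg+n^{1/d})$, and the points of the layers have core distances below $g$. Mark all points. By (1), the number of critical pairs is
$$\Omega\big(mL^{d-1}\min\{L,\sqrt g\}^{d-1}\big).$$

If $d\ge3$, or if $d=2$ and $n\le\Delta$, choose $m=2$, $g=\Delta$, and $L=\lfloor\min\{\Delta,(n/2)^{1/(d-1)}\}\rfloor$. The count is
$$\Omega\big(\min\{n,\Delta^{d-1}\}\cdot\min\{n,\Delta^{(d-1)/2}\}\big)=\Omega(F_d(n,\Delta)).$$

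If $d=2$ and $\Delta<n\le\Delta^2$, choose $m=\lceil n/\Delta\rceil$, $g=(80+k)\Delta^2/n$, and $L=\lfloor\Delta/2\rfloor$. Then $mg=O(\Delta)$, and the count is $\Omega(n\sqrt g)=\Omega(\Delta\sqrt n)$. ∎

### 3.3 Random Inputs

Such layers form on their own along the boundaries of random clusters. In the coordinates $(x,t)$, let $\mathcal D$ be the uniform distribution on the two cubes
$$[0,1]^{d-1}\times[-1,0]\qquad\text{and}\qquad[0,1]^{d-1}\times[d,d+1].$$

**Theorem 3.3.** *Fix $d\ge2$ and draw $n$ points independently from $\mathcal D$. With probability $1-O(n^{-(d-1)/d})$, for every $\mathrm{minPts}\le n/3$, every box-pruning algorithm performs $\Omega(n^{3(d-1)/(2d)})$ tests. The constants depend only on $d$.*

*Proof.* Scale by $\ell=\lfloor(n/8)^{1/d}\rfloor$, so that the gap has width $g=d\ell$. With probability $1-O(1/n)$, each cube receives at least $n/3$ points. All core distances are then at most $\sqrt d\,\ell<g$.

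Divide the layer of thickness 1 on each side of the gap into $M=\ell^{d-1}$ unit cubes, called *sites*. A site has probability mass $\alpha=1/(2\ell^d)\ge4/n$, so it is empty with probability at most $e^{-4}<1/50$. The events that two sites are empty are negatively correlated, since $(1-2\alpha)^n\le(1-\alpha)^{2n}$. The number of empty sites therefore has mean and variance at most $M/25$. By Chebyshev's inequality, it is at most $M/10$ with probability $1-O(1/M)$. Mark one point in each nonempty site.

Let $b=\lfloor\sqrt\ell\rfloor$, and pack $[0,\ell]^{d-1}$ with $\lfloor\ell/b\rfloor^{d-1}$ grid-aligned blocks of side $b$. They cover at least $9/10$ of it. So at least $\frac9{10}Mb^{d-1}$ pairs of sites lie on opposite sides of the gap over a common block. Each site is in at most $b^{d-1}$ of these pairs, so at least $\frac45Mb^{d-1}$ of them contain two marked points.

A block has diameter at most $\sqrt g$, so these marked pairs satisfy (1) and are critical. Lemma 3.1 gives $\Omega(Mb^{d-1})=\Omega(\ell^{3(d-1)/2})$ tests. ∎

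## 4 A Matching Parallel Algorithm

In this section, we show that the inputs above are essentially the hardest ones. We use the reduction of Section 2.3, which is the EMST-Naive method of [22] on cells. We compute each BCCP by a level-by-level traversal with bounding spheres.

### 4.1 BCCP with Bounding Spheres

**Algorithm 1.** BCCP of a pair $(A,B)\in\mathcal W$ of side $g$.

1. Set $S_g=\{(A,B)\}$.
2. For $h=g/2,g/4,\dots,1$:
   - Let $C$ be the set of pairs of occupied children of the pairs in $S_{2h}$.
   - Let $U=\min_{(\sigma,\tau)\in C}\big(\|c_\sigma-c_\tau\|+\sqrt d\,h\big)$.
   - Let $S_h=\{(\sigma,\tau)\in C:\|c_\sigma-c_\tau\|-\sqrt d\,h\le U\}$.
3. Return the closest pair in $\bigcup_{(\sigma,\tau)\in S_1}P_\sigma\times P_\tau$.

Let $\delta$ be the BCCP distance. We always have $U\ge\delta$, so the cells containing the closest pair survive. This proves correctness, and also gives
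$$U\le\delta+2\sqrt d\,h.\tag{2}$$

A pair of cells is discarded only when their circumscribed spheres are more than $\delta$ apart. Since $A$ and $B$ have at least $k$ points each, the path through the BCCP shows that $\mu(p,q)\le\delta$ on $P_A\times P_B$. Every pair of points that is not discarded has its distance computed. Hence the overall algorithm is a box-pruning algorithm.

### 4.2 Counting Nearly Closest Pairs

A cell can have $\Theta((g/h)^{d-1})$ partners in $S_h$, for example when $P_B$ lies on a sphere around it. We show that the *average* number of partners is at most about the square root of this. The first lemma follows from Kneser's scaling argument [14].

**Lemma 4.1.** *Let $Q$ be a finite set in a cell of side $g$, let $r=\Theta(g)$, and let $0<t=O(g)$. Then $\{x:|\mathrm{dist}(x,Q)-r|\le t\}$ has volume $O(g^{d-1}t)$.*

*Proof.* Let $v(s)$ be the volume of the set within distance $s$ of $Q$. Then $v(r+t)=O(g^d)$, which suffices if $t\ge r$. Otherwise, let $\gamma=(r-t)/(r+t)$. Shrinking a Voronoi cell of $Q$ by the factor $\gamma$ about its own point of $Q$ maps the Voronoi cell into itself. Hence $v(r-t)\ge\gamma^dv(r+t)$, and
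$$v(r+t)-v(r-t)\le d(1-\gamma)\,v(r+t)=O(g^{d-1}t).\qquad∎$$

For the second lemma, let $\psi(s)=\int_{S^{d-1}}e^{2\pi is\theta_1}\,d\theta$. The Fourier transform of a smooth density on the unit sphere is $O(\|\xi\|^{-(d-1)/2})$ [21, Chapter VIII, Theorem 1]. Applying this to the densities $1$ and $(2\pi i\theta_1)^d$ gives
$$|\psi(s)|+|\psi^{(d)}(s)|=O(s^{-(d-1)/2})\qquad\text{for }s>0.\tag{3}$$

**Lemma 4.2.** *Let $X,Y\subset\mathbb R^d$ be bounded measurable sets with $\mathrm{dist}(X,Y)\ge\rho$, and let $0<t\le\rho/(2d)$. Then $\{(x,y)\in X\times Y:\|x-y\|\le\rho+t\}$ has $2d$-dimensional volume*
$$O\big(\rho^{(d-1)/2}\,t^{(d+1)/2}\sqrt{\mathrm{vol}\,X\cdot\mathrm{vol}\,Y}\big).$$

*Proof.* Let $f_X$ and $f_Y$ be the Fourier transforms of the indicator functions of $X$ and $Y$. By Plancherel's theorem,
$$I(r):=\int_{S^{d-1}}\mathrm{vol}\{x\in X:x+r\theta\in Y\}\,d\theta=\int\overline{f_X(\xi)}\,f_Y(\xi)\,\psi(r\|\xi\|)\,d\xi.$$
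The volume we want is $\int_\rho^{\rho+t}r^{d-1}I(r)\,dr$.

The function $I$ vanishes on $(0,\rho)$, so we may add any combination of its values there. Fix $r\in[\rho,\rho+t)$. For $1\le j\le d$, we have $\rho/2\le r-jt<\rho$. Therefore
$$I(r)=\sum_{j=0}^d(-1)^j\binom djI(r-jt)=\int\overline{f_X(\xi)}\,f_Y(\xi)\,K(\xi)\,d\xi,$$
where
$$K(\xi)=\sum_{j=0}^d(-1)^j\binom dj\psi\big((r-jt)\|\xi\|\big).$$

Bounding each term by (3) gives $|K(\xi)|=O((\rho\|\xi\|)^{-(d-1)/2})$. Moreover, $K(\xi)$ is a $d$-th finite difference of $\psi$ with step $z=t\|\xi\|$. So $|K(\xi)|$ is also at most $z^d$ times the maximum of $|\psi^{(d)}|$ on $[\rho\|\xi\|/2,\,r\|\xi\|]$. Together, these bounds give
$$|K(\xi)|=O\big((t/\rho)^{(d-1)/2}\,z^{-(d-1)/2}\min\{1,z^d\}\big)=O\big((t/\rho)^{(d-1)/2}\big).$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$I(r)=O\big((t/\rho)^{(d-1)/2}\sqrt{\mathrm{vol}\,X\cdot\mathrm{vol}\,Y}\big).$$
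The integral over $r$ contributes a factor of $O(t\rho^{d-1})$. ∎

**Lemma 4.3.** *On every input,*
$$|S_h|=O\big((g/h)^{(d-1)/2}\cdot\min\{|P_A|+|P_B|,\ (g/h)^{d-1}\}\big).$$

*Proof.* If $g<20dh$, then $|S_h|\le(g/h)^{2d}=O(1)$. Otherwise, let $X\subseteq A$ and $Y\subseteq B$ be the unions of the cells occurring in $S_h$. Set $\rho=\delta-2\sqrt d\,h$ and $t=6\sqrt d\,h$. Then $\rho=\Theta(g)$ and $t\le\rho/(2d)$.

These cells are occupied, so $\mathrm{dist}(X,Y)\ge\rho$. If $(\sigma,\tau)\in S_h$, then by (2), all $x\in\sigma$ and $y\in\tau$ satisfy
$$\|x-y\|\le\delta+4\sqrt d\,h=\rho+t.$$
In particular, every $x\in X$ has $\delta-\sqrt d\,h\le\mathrm{dist}(x,P_B)\le\delta+4\sqrt d\,h$.

Lemma 4.1 now gives $\mathrm{vol}\,X=O(g^{d-1}h)$. Also, $\mathrm{vol}\,X\le|P_A|h^d$, and the corresponding bounds hold for $Y$. So both volumes are $O(Nh^d)$, where $N$ is the minimum in the statement. The products $\sigma\times\tau$ are disjoint, so Lemma 4.2 gives
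$$|S_h|\,h^{2d}=O\big(g^{(d-1)/2}h^{(d+1)/2}Nh^d\big).\qquad∎$$

### 4.3 Work and Depth

We now sum Lemma 4.3 over all calls. The sum over $h$ is dominated by $h=1$. There are $O((\Delta/g)^d)$ pairs of side $g$ in $\mathcal W$, and their total size is $O(n)$. So the number of pairs of cells examined is at most a quantity
$$T=O\Big(\sum_{g=1,2,4,\dots,\Delta}\min\big\{n\,g^{(d-1)/2},\ \Delta^d g^{(d-3)/2}\big\}\Big).\tag{4}$$
The sign of $d-3$ explains the threshold in the dimension.

- For $d\ge4$, both terms grow geometrically, so $T=O(\min\{n\Delta^{(d-1)/2},\Delta^{3(d-1)/2}\})$.
- For $d=3$, the second term does not depend on $g$, so $T=O(\min\{n\Delta,\Delta^3\log\Delta\})$.
- For $d=2$, the second term decreases and meets the first at $g=\Delta^2/n$, so $T=O(\min\{n\sqrt\Delta,\Delta\sqrt n\})$.

**Theorem 4.4.** *For constant $d\ge2$ and minPts, a box-pruning algorithm computes the MST of $n$ points with spread $O(\Delta)$ in $O(n\log\Delta+F_d(n,\Delta))$ expected work, where $F_d$ is multiplied by $\log\Delta$ if $d=3$. Its depth is $O(\log\Delta\log n)$ with high probability.*

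*Proof.* If $F_d(n,\Delta)=n^2$, we compute all distances and run the MST algorithm on the complete graph. Otherwise, we use Algorithm 1. Each unit cell has $O(1)$ points, so Step 3 takes $O(|S_1|)$ work, and all calls take $O(T)$ work together. The calls run in parallel. Each has $O(\log\Delta)$ rounds on arrays of size $O(n^2)$, and each round takes $O(\log n)$ depth. ∎

On random inputs, a unit cell may contain many points, and the surviving cells depend on the sample. The next proof shows that this costs only a constant factor.

**Theorem 4.5.** *For constant $d\ge2$ and minPts, a box-pruning algorithm computes the MST of $n$ independent samples from any fixed distribution with bounded density and support in $O(n\log n+n^{3(d-1)/(2d)})$ expected work. Its depth is $O(\log^2n)$ with high probability.*

*Proof.* With $\Delta=\Theta(n^{1/d})$, the quantity $T$ is within the stated bound, and the depth is bounded as before. It remains to bound Step 3.

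For a point set $Q$, let $S(Q)$ be the union of the sets $S_1$ obtained by running Algorithm 1 on all pairs of its decomposition. This depends only on which unit cells $Q$ occupies. By (4), $|S(Q)|\le T$ whenever $|Q|\le n$.

Number the samples, and call a sample *extra* if an earlier one lies in its unit cell. Deleting extra samples does not change $S(P)$. We split the pairs examined in Step 3 into three cases.

**Case 1.** Neither point is extra. There are at most $T$ such pairs.

**Case 2.** Exactly one point, $p$, is extra. The number of its partners is at most the number of pairs in $S(P\setminus\{p\})$ that involve its cell. This set is independent of $p$, and $p$ lands in a given unit cell with probability at most $\phi/n$. Summing over $p$ gives at most $2\phi T$ pairs in expectation.

**Case 3.** Both points, $p$ and $q$, are extra. Their cells form a pair in $S(P\setminus\{p,q\})$. For a fixed ordered pair of samples, this has probability at most $T(\phi/n)^2$. So there are at most $\phi^2T$ such pairs in expectation.

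The expected total is at most $(1+\phi)^2T$. ∎

## 5 Pruning with Projections

### 5.1 An Improved Algorithm

A box of side $h$ estimates a distance of order $g$ with error $O(h)$. Projecting the points onto the line through the two cell centers has error only $O(h^2/g)$. We show that this is enough to escape Theorem 3.3.

A *subproblem* consists of a pair of cells $(\sigma,\tau)$ and nonempty sets $A'\subseteq P_\sigma$ and $B'\subseteq P_\tau$. We drop a subproblem whenever one of its sets becomes empty.

**Algorithm 2.** BCCP of a pair $(A,B)\in\mathcal W$ of side $g$.

1. Start with the cells $(A,B)$ and the sets $P_A$ and $P_B$.
2. For $h=g/2,g/4,\dots,1$:
   - Split each subproblem into one subproblem for each pair of child cells.
   - In each, let $v$ be the unit vector from $c_\sigma$ toward $c_\tau$. Let $a\in A'$ maximize $\langle a,v\rangle$, and let $b\in B'$ minimize $\langle b,v\rangle$.
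   - Let $U$ be the minimum of $\|a-b\|$ over all subproblems.
   - In each, keep the points $x\in A'$ with $\langle b-x,v\rangle\le U$ and the points $y\in B'$ with $\langle y-a,v\rangle\le U$.
3. Solve the remaining subproblems by brute force, and return the best pair.

A closest pair $(x,y)$ is never removed. Indeed, $\langle b-x,v\rangle\le\langle y-x,v\rangle\le\delta\le U$, and similarly for $y$.

**Lemma 5.1.** *After the round for $h$, there are $O((g/h)^{d-1})$ subproblems. Each of their sets lies in a slab of thickness $\eta=\sqrt d\,h^2/g$.*

*Proof.* We have $\|c_\sigma-c_\tau\|\ge2\sqrt d\,g-\sqrt d\,(g-h)$. So for $x\in\sigma$ and $y\in\tau$, the component of $y-x$ along $v$ is at least $\sqrt d\,g$. The orthogonal component has length at most $\sqrt d\,h$. Hence
$$0\le\|y-x\|-\langle y-x,v\rangle\le\eta.\tag{5}$$
A point $x$ that is kept satisfies $0\le\langle a-x,v\rangle\le U-\langle b-a,v\rangle\le\eta$, since $U\le\|a-b\|$. The same argument applies to $B'$, which proves the claim about slabs.

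Applying (5) to the subproblem containing a closest pair gives $U\le\delta+\eta$. A surviving subproblem has $\langle b-a,v\rangle\le U$. Hence it has $\|a-b\|\le\delta+2\eta$, and so $\|a-b\|^2\le\delta^2+O(h^2)$.

We count the survivors by their midpoints, as in Minty's parametrization of monotone sets [18]. Let $(a,b)$ and $(a',b')$ be the extreme pairs of two survivors, with midpoints $z$ and $z'$. Since $\|a-b'\|$ and $\|a'-b\|$ are at least $\delta$,
$$2\langle a-a',b-b'\rangle=\|a-b'\|^2+\|a'-b\|^2-\|a-b\|^2-\|a'-b'\|^2\ge-O(h^2).$$
It follows that
$$\|a-a'\|^2+\|b-b'\|^2\le4\|z-z'\|^2+O(h^2).$$
Different subproblems have different pairs of cells, so a cell of side $h$ contains the midpoints of $O(1)$ survivors.

Finally, $\mathrm{dist}(z,P_B)$ lies between $\delta-\|a-b\|/2$ and $\|a-b\|/2$, and hence within $\eta$ of $\delta/2$. By Lemma 4.1 with $t=\eta+\sqrt d\,h$, only $O((g/h)^{d-1})$ cells contain a midpoint. ∎

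**Theorem 5.2.** *For constant $d\ge2$ and minPts, we can compute the MST in $O(n\log n)$ expected work, and $O(\log^2n)$ depth with high probability, on $n$ independent samples from any fixed distribution with bounded density and support.*

*Proof.* We use Algorithm 2 for the BCCP calls. Fix cells $A$ and $B$ of side $g$, and let $Z_s$ be the largest number of points in one of their subcells of side $s$. The number $N$ of points in a given subcell is binomial with mean at most $\phi s^d$, so $\mathbb E[e^N]\le e^{2\phi s^d}$. Markov's inequality and a union bound give
$$\Pr\big[Z_s\ge2\phi s^d+\ln(2g^d)+y\big]\le e^{-y}.$$
Thus $\mathbb E[Z_s]=O(s^d+\log2g)$ and $\mathbb E[Z_1^2]=O(\log^22g)$.

In the round for $h$, let $s=\max\{1,h^2/g\}$. Within a cell of side $h$, a slab of thickness $\eta=O(s)$ meets $O((h/s)^{d-1})$ cells of side $s$. By Lemma 5.1, the surviving sets have total size $O((g/s)^{d-1}Z_s)$. This has expectation $O(g^{d-1}(s+\log2g))$, which sums over all rounds to $O(g^d)$.

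The initial sets also have expected size $O(g^d)$, and each round takes work linear in the size of its input. Step 3 takes $O(g^{d-1}Z_1^2)$ work. So the pair $(A,B)$ contributes $O(g^d)$ expected work.

Only $O((\Delta/g)^d)$ fixed pairs of cells of side $g$ can belong to $\mathcal W$. The total expected work is therefore $O(\Delta^d\log\Delta)=O(n\log n)$. The depth is bounded as in Theorem 4.4. ∎

### 5.2 The Worst Case

A projection test is a test whose regions are halfspaces. The following example shows that neither these nor oriented boxes nor convex hulls avoid quadratic work on all inputs.

**Theorem 5.3.** *For $d\ge3$, even $n$, and $\mathrm{minPts}\le n/2$, there are $n$ points on which certifying all nontrivial pairs takes $\Omega(n^2)$ tests with convex regions.*

*Proof.* Let $m=n/2$ and $\theta=1/(2m^2)$. For $1\le i,j\le m$, take
$$a_i=(\sin i\theta,\ 0,\ 1-\cos i\theta),\qquad b_j=(0,\ \sin j\theta,\ \cos j\theta),$$
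with any further coordinates zero. Then
$$\|a_i-b_j\|^2=1+2(1-\cos i\theta)(1-\cos j\theta)\in[1,\ 1+\theta^2/8].$$
Hence $\mu(a_i,b_j)\ge1$, while all core distances are at most $m\theta<1$.

If $z$ is the midpoint of two different points $a_i$ and $a_{i'}$, the parallelogram law gives
$$\|z-b_j\|^2\le1+\theta^2/8-\sin^2(\theta/2)<1.$$
So in a test that certifies $a_i,b_j$, the convex region containing $a_i$ contains no other $a_{i'}$. The symmetric statement holds for $b_j$. Each test thus certifies at most two of these $m^2$ nontrivial pairs, one for each orientation. ∎

## 6 Conclusion

We determined the cost of box pruning for EMST and HDBSCAN\* with constant dimension and minPts. On the hardest bounded densities with bounded support, it is near-linear up to dimension three and $\Theta(n^{3(d-1)/(2d)})$ beyond that. On worst-case inputs, it is $F_d(n,\Delta)$ up to logarithmic terms. Projections remove the polynomial overhead on the random inputs, but not in the worst case. The exact dependence on $n$ and $\Delta$ for pruning with arbitrary convex regions is left open.

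## A Existing Algorithms in the Model

We check that the standard exact algorithms certify every nontrivial pair $p,q$. They are therefore box-pruning algorithms whenever their regions contain the bounding boxes of their nodes.

For HDBSCAN\*, a lower bound may be the maximum of $\mathrm{dist}(V,W)$ and the minimum core distances in $A$ and in $B$. For a nontrivial pair, this reaches $\mu(p,q)$ only if $\mathrm{dist}(V,W)$ does.

**Prim and Borůvka [2, 16, 17, 20].** These algorithms add an edge as the lightest one leaving a component $C$. Before doing so, they cover every pair leaving $C$ by a lower bound that is at least the weight of that edge. Break ties consistently, and let $e$ be the heaviest edge on the MST path from $p$ to $q$. Let $C$ be the component that selected $e$. The path cannot cross the boundary of $C$ a second time, since that edge would be lighter than $e$. So $C$ contains exactly one of $p$ and $q$, and the pair was certified.

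**Well-separated pairs [22].** Let $p,q$ lie in a well-separated pair with BCCP\* weight $w$. Under either notion of separation in [22], $w$ is at least the diameters of both nodes. The path through the BCCP\* edge gives $\mu(p,q)\le\max\{\mathrm{cd}(p),\mathrm{cd}(q),w\}$, and hence $\mu(p,q)\le w$. Computing this BCCP\*, by brute force or by pruning, therefore certifies the pair.

GFK and MemoGFK skip some of these computations. Consider the round in which $p$ and $q$ become connected. Its threshold satisfies $\rho_{hi}\ge\mu(p,q)$. In that round, $p,q$ lie either in a pair of nodes whose BCCP\* has been computed, or in a pair whose lower bound is at least $\rho_{hi}$. In both cases the pair is certified.

## B Cover Trees

The balls of a cover tree need not contain bounding boxes. Call a family of balls *packed* if, for a constant $\kappa$,

- all radii are at most $\kappa\cdot\mathrm{diam}(P)$; and
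- for every $R>0$, every ball of radius $R$ meets at most $\kappa$ members with radius in $[R,2R)$.

Level $i$ of a cover tree [3] has $2^i$-separated centers and balls of radius $2^{i+1}$. Its balls, up to the first level with a single node, therefore form a packed family in fixed dimension.

**Theorem B.1.** *Theorem 3.3 still holds if each region may either contain the bounding box of its set or belong to one packed family. The family may depend on the sample, and the constants now also depend on $\kappa$.*

*Proof.* Take the marked points and the $\frac45Mb^{d-1}$ critical pairs from the proof of Theorem 3.3. Let $R_0\ge1$ be a constant. A ball $V$ in the family with radius $R\ge R_0$ *exposes* a marked point $p\in V$ if $\mathrm{dist}(V,q)\ge g$ for some partner $q$ of $p$ in these pairs.

Let $c$ be the center of $V$. Put $y=p-c$, $s=\|q-p\|\in[g,g+3]$, and $v=(q-p)/s$. Then
$$\|y+sv\|\ge g+R\ge s+R-3.$$
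Squaring, and using $\|y\|\le R=O(g)$, gives
$$\langle y,v\rangle\ge R-3(s+R)/s=R-O(1).$$
Hence $\|y-Rv\|^2\le2R^2-2R\langle y,v\rangle=O(R)$. By (1), $v$ is within $O(g^{-1/2})$ of $u$ or $-u$. So $p$ is within $O(\sqrt R)$ of one of the two points $c\pm Ru$. The marked points lie in two flat layers of sites, so $V$ exposes $O(R^{(d-1)/2})$ of them.

Since $R=O(\ell)$, the sites can be covered by $O(M/R^{d-1})$ balls of radius $R$. They therefore meet $O(M/R^{d-1})$ members of the family with radius in $[R,2R)$. Summing over $R=R_0,2R_0,4R_0,\dots$ shows that $O(MR_0^{-(d-1)/2})$ points are exposed. Choose $R_0$ so that this is at most $M/10$, and unmark these points.

At least $\frac7{10}Mb^{d-1}$ of the critical pairs remain. In a test that certifies one of them, each region either contains the bounding box of its set or is a ball of radius below $R_0$. Lemma 3.1 in the first case, and the radius in the second, leave $O(1)$ choices for the marked endpoint on that side. So every test certifies $O(1)$ of the remaining pairs. ∎
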